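# Universal Schedules for Distributed Reconfiguration of Maximal Independent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A reconfiguration schedule, in the sense of Censor-Hillel and Rabie, leads from one maximal independent set (MIS) to another through independent sets that dominate the graph within a given radius. Their algorithms compute a new schedule for every pair of sets. We ask whether the schedule needs to depend on the pair at all. A schedule is *universal* if every node follows a table that is prepared from the graph alone and consults only its own two input bits.

We prove that every connected graph of diameter at least 3 has a universal schedule of length 12 and radius 4, which is the optimal radius. More generally, for maximal sets with pairwise distances greater than $r$, the optimal radius in connected graphs of diameter greater than $2r$ is exactly $3r+1$, and a universal schedule attains it. Here two nodes within distance $r$ may not switch in the same step.

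If every node may switch only once, the optimal radius in connected graphs of diameter greater than $3r$ is exactly $4r+1$. For radius $4r+s$ with $s\ge1$, the worst-case length of the best universal schedule of this kind is $\Theta(1+r/s)$, and one of this length can be found deterministically in $O(r\log^* n)$ rounds. The main tool is an $O(k\log^* n)$-round algorithm that finds two $(2k+1)$-dominating sets at distance greater than $k$ from each other, in any connected graph of diameter greater than $k$ and with no restriction on the degrees.

## 1 Introduction

Suppose that the monitors of a network form an MIS, and that the role of monitor is handed over again and again, for instance to spread its energy cost. Each handover replaces the current MIS $\alpha$ by a new MIS $\beta$. While it takes place, the active nodes must stay independent, two neighbors must not switch in the same step, and every node must have an active node within some small distance, which we call the *radius*.

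Censor-Hillel and Rabie [6] introduced this problem. They showed that radius 3 cannot be guaranteed, and that in graphs of diameter at least 4 there is a schedule of radius 4 and length 28. Finding it takes $O(\mathtt{MIS}+\mathtt{R32})$ rounds, where $\mathtt{MIS}$ and $\mathtt{R32}$ are the complexities of computing an MIS and a $(3,2)$-ruling set. Their schedule is built around the components of $\alpha\cup\beta$, so this cost is paid at every handover, even though the network stays the same.

We ask whether it can be paid once. That is, can each node be given a fixed table that tells it when to be active, as a function only of whether it belongs to $\alpha$ and whether it belongs to $\beta$? We call such a family of tables a *universal schedule*. The difficulty is that a node has to leave the set without knowing which nodes rely on it, or which nodes can take its place. The simplest universal schedules are *timetables*, in which no node switches more than once. In a timetable, every node just has a departure time and an arrival time.

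We study the question for $r$-MISs, which are the maximal sets with pairwise distances greater than $r$. Accordingly, two nodes within distance $r$ may not switch in the same step. The case $r=1$ is the setting of [6]. All graphs in this paper are connected. We first determine what cannot be done even with full knowledge of $\alpha$ and $\beta$ (Section 6).

**Theorem 1 (informal).** *Between two $r$-MISs, radius $3r$ cannot be guaranteed however large the diameter is, and in graphs of diameter $2r$ no radius can be guaranteed. If every node may switch only once, the same holds for radius $4r$ and diameter $3r$.*

Our main result is that universal schedules exist as soon as these limits allow it (Section 3).

**Theorem 2 (informal).** *Every graph of diameter greater than $2r$ has a universal schedule for $r$-MISs of radius $3r+1$ and length $O(r)$. For $r=1$ it has radius $4$ and length $12$, and it can be found in $O(\mathtt{MIS})$ rounds.*

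For comparison, running the algorithm of [6] on the power graph $G^r$ gives radius $4r$. It is asked in [6] for which $a$ and $b$ one can reconfigure $(a,b)$-ruling sets. Under the switching rule above, and for $b\ge a-1$, Theorems 1 and 2 give the answer: this is always possible in graphs of large diameter exactly when $b\ge 3a-2$ (Corollary 1).

Timetables also meet the limits of Theorem 1, and they are much cheaper to find (Section 4).

**Theorem 3 (informal).** *For every $s\ge 1$, every graph of diameter greater than $3r$ has a timetable for $r$-MISs of radius $4r+s$ and length $O(1+r/s)$, which can be found in $O(r\log^*n)$ rounds. For radius $7r+1$ the length is $3$.*

This tradeoff between radius and length is tight up to a constant factor in the length (Section 6).

**Theorem 4.** *For all integers $r,s\ge1$ there are graphs of arbitrarily large diameter in which every timetable for $r$-MISs of radius $4r+s$ has length at least $\max\{3,\lfloor r/(2s)\rfloor\}$.*

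For ordinary MISs the bounds are as follows.

| | Diameter | Radius | Length | Rounds, once | Rounds per handover |
|---|---|---|---|---|---|
| [6] | $\ge4$ | 4 | 28 | none | $O(\mathtt{MIS}+\mathtt{R32})$ |
| Theorem 2 | $\ge3$ | 4 | 12 | $O(\mathtt{MIS})$ | 0 |
| Theorem 3 | $\ge4$ | 5 | 9 | $O(\log^*n)$ | 0 |
| Theorem 3 | $\ge4$ | 6 | 5 | $O(\log^*n)$ | 0 |
| Theorem 3 | $\ge4$ | 8 | 3 | $O(\log^*n)$ | 0 |

The number of rounds in the last three rows is optimal, because for constant radius and length even a schedule for a single pair requires $\Omega(\log^*n)$ rounds [6, Section 6].

Both constructions need two regions that are close to every node but far from each other, so that one region can provide coverage while the other is being changed. A sparse ruling set would supply them, but it cannot be computed in $O(\log^*n)$ rounds in general graphs [1]. We show that the two regions can be found without it (Section 5).

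**Theorem 5.** *Let $k\ge1$. In every graph of diameter greater than $k$, two $(2k+1)$-dominating sets at distance greater than $k$ from each other can be found deterministically in $O(k\log^*n)$ rounds.*

### 1.1 Related work

**Distributed Reconfiguration.** The closest work is [6]. The model and the impossibility of radius 3 for $r=1$ come from there, as does the idea of reconfiguring layer by layer according to the distance from a well-spread set. In [6] that set is a ruling set inside $\alpha$, and the layers are measured in $\alpha\cup\beta$. That paper also characterizes the pairs of MISs that have a schedule of radius 4. Distributed reconfiguration was first studied for colorings by Bonamy et al. [3]; see also [4]. Censor-Hillel et al. [5] study vertex covers, and call a schedule *monotone* if each node switches at most once. In all of these works the schedule is computed from the two given solutions.

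**Preprocessing.** Allowing a network to prepare before its input arrives is the idea behind the supported model, studied by Foerster et al. [8]. In these terms, a universal schedule is a zero-round supported algorithm. We also bound the number of rounds needed for the preparation.

**Distributed Constructions.** Finding an MIS takes $\Omega(\log n/\log\log n)$ rounds even with randomization, as Khoury and Schild [9] recently proved. For deterministic algorithms, Balliu et al. [1] proved the same bound for $(2,b)$-ruling sets with any constant $b$.

The case $k=0$ of the problem in Theorem 5 asks for two disjoint dominating sets, which is the weak 2-coloring problem of Naor and Stockmeyer [12]. Not every strengthening of weak coloring stays easy: requiring two neighbors of the opposite color takes $\Omega(\log n)$ deterministic rounds [2].

Our label reduction builds on that of Cole and Vishkin [7]. It uses the highest bit in which a label differs from a nearby minimum, as do Schneider and Wattenhofer [13]. The new point is the invariant that it preserves, which concerns maxima over balls. Obtaining dominating sets from distances modulo a constant is standard; see Kutten and Peleg [10].

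## 2 Preliminaries

The network is a connected graph $G=(V,E)$ with $n$ nodes. We use the deterministic LOCAL model, with distinct identifiers from a known range of size polynomial in $n$. By $\mathtt{MIS}$ we denote the worst-case complexity of finding an MIS in this model on graphs with at most $n$ nodes. It is $\Omega(\log^*n)$ [11].

For $U\subseteq V$, let $B_t(U)$ be the set of nodes within distance $t$ of $U$, with $B_t(\emptyset)=\emptyset$ and $B_t(v)=B_t(\{v\})$. The set $U$ is *$d$-dominating* if $B_d(U)=V$. It is *$r$-independent* if every two of its nodes are at distance greater than $r$. An *$r$-MIS* is a maximal $r$-independent set, or equivalently an MIS of $G^r$, and it is $r$-dominating. An *$(a,b)$-ruling set* is a set that is $(a-1)$-independent and $b$-dominating. Throughout, $r\ge1$ is an integer.

**Definition 1 (Schedules).** Let $\alpha$ and $\beta$ be $r$-independent. A *schedule* from $\alpha$ to $\beta$ of length $\ell$ and radius $d$ is a sequence $S_0,\dots,S_\ell$ of subsets of $V$ such that:

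1. $S_0=\alpha$ and $S_\ell=\beta$;
2. $S_i$ is $d$-dominating for $0<i<\ell$;
3. $S_{i-1}\cup S_i$ is $r$-independent for $0<i\le\ell$.

Any two nodes of $S_{i-1}\cup S_i$ lie together in $S_{i-1}$, in $S_i$, or in $S_{i-1}\oplus S_i$. Condition (3) therefore says that these three sets are $r$-independent. For $r=1$ this is exactly the definition in [6].

**Definition 2 (Universal Schedules).** A *universal schedule* for $r$-MISs of length $\ell$ and radius $d$ consists of a function $f_v:\{0,1\}^2\to\{0,1\}^{\{0,\dots,\ell\}}$ for every node $v$. It is required that for all $r$-MISs $\alpha$ and $\beta$, the sets
$$S_i=\{v: f_v(\mathbf 1_\alpha(v),\mathbf 1_\beta(v))_i=1\}$$
form a schedule from $\alpha$ to $\beta$ of radius $d$. It is a *timetable* if in all of these schedules each node changes its status at most once.

An algorithm finds a universal schedule if, without being given $\alpha$ or $\beta$, every node $v$ outputs $f_v$.

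## 3 A universal schedule of optimal radius

**Theorem 2 (formal).** *Let $r,s\ge1$ be integers. Every graph of diameter greater than $2r$ has a universal schedule for $r$-MISs of radius $3r+s$ and length $4\lceil(2r+1)/s\rceil$. It can be found in $O(r\lceil r/s\rceil\cdot\mathtt{MIS})$ rounds.*

Together with Theorem 1, this settles the case of ruling sets.

**Corollary 1.** *Let $a\ge2$, and consider schedules with $r=a-1$. If $b\ge3a-2$, then in every graph of diameter at least $2a-1$, any two $(a,b)$-ruling sets are joined by a schedule of $(a,b)$-ruling sets. This schedule has length at most $8a-2$ and can be found from the two sets in $O(a^2\cdot\mathtt{MIS})$ rounds. If $a-1\le b<3a-2$, then there are trees of arbitrarily large diameter with two $(a,b)$-ruling sets that no such schedule joins.*

In outline, we grow a region from the empty set to all of $V$, and the active set inside the region is replaced as it grows. In each step, two kinds of nodes are sure to have an active node nearby, whatever the input is: those that were already in the region, and those that are still far from it. It is therefore enough to keep every node close to a node of one of these kinds. We first construct such a growing region and then turn it into a schedule.

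### 3.1 Sweeping the graph

The region starts at the nodes farthest from one of the sets of Theorem 5 and moves toward that set. Once it contains the other set, it expands evenly.

**Lemma 1.** *Let $k,s\ge1$, let $m=2\lceil(k+1)/s\rceil$, and let $G$ have diameter greater than $k$. In $O(k\log^*n)$ rounds one can find sets*
$$\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_m=V$$
*such that for every $1\le i\le m$, the set $U_{i-1}\cup(V\setminus B_k(U_i))$ is $(k+s)$-dominating.*

*Proof.* Let $P$ and $Q$ be the two sets of Theorem 5, and let $h(v)=\mathrm{dist}(v,P)$, so that $h(v)\le2k+1$. Put $p=m/2$ and $\lambda_i=k+1+(p-i)s$. Define
$$U_i=\{v:h(v)\ge\lambda_i\}\quad(0\le i\le p),\qquad U_i=B_s(U_{i-1})\quad(p<i<m),\qquad U_m=V.$$
Since $ps\ge k+1$, we have $\lambda_0\ge2k+2$, and so $U_0=\emptyset$. The set $U_p$ contains $Q$, so it is $(2k+1)$-dominating. Each node can determine which of the sets contain it from its distances to $P$ and to $U_p$, which takes $O(k)$ rounds. We now fix a node $w$ and an index $i$.

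First let $i\le p$. We may assume $w\notin U_{i-1}$, that is, $h(w)\le\lambda_i+s-1$. Walk from $w$ along a shortest path to $P$ for $\min\{h(w),k+s\}$ steps, ending at a node $x$. Then
$$h(x)=\max\{0,\,h(w)-k-s\}\le\lambda_i-k-1.$$
As $h$ changes by at most 1 along an edge, $x\notin B_k(U_i)$.

Next let $p<i<m$. Then $B_k(U_i)=B_{k+s}(U_{i-1})$. Hence $w$ is either within distance $k+s$ of $U_{i-1}$ or is itself outside $B_k(U_i)$.

Finally let $i=m$. Since $U_{m-1}=B_{(p-1)s}(U_p)$, the distance from $w$ to $U_{m-1}$ is at most $\max\{0,\,2k+1-(p-1)s\}\le k+s$. ∎

### 3.2 Completing the proof

**Proof of Theorem 2.** Apply Lemma 1 with $k=2r$. Let $C_0=\emptyset$. For $0<i<m$, obtain $C_i$ from $C_{i-1}$ by adding an MIS of the subgraph of $G^r$ induced by $U_i\setminus B_r(C_{i-1})$. Then $C_i$ is $r$-independent and
$$C_i\subseteq U_i\subseteq B_r(C_i).$$
For an $r$-MIS $\gamma$, define $T_0(\gamma)=\gamma$ and
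$$T_i(\gamma)=C_{i-1}\cup\big(\gamma\setminus B_r(U_i)\big)\qquad(1\le i\le m).$$
The last set $T_m(\gamma)=C_{m-1}$ does not depend on $\gamma$. Our schedule is
$$T_0(\alpha),\ T_1(\alpha),\ \dots,\ T_m(\alpha)=T_m(\beta),\ \dots,\ T_1(\beta),\ T_0(\beta).$$
It has length $2m=4\lceil(2r+1)/s\rceil$ and satisfies condition (1) of Definition 1. The sets $C_i$ and $U_i$ do not depend on $\alpha$ or $\beta$, so a node needs only its own two input bits to follow it.

For condition (3), let $0\le i<m$. Then
$$T_i(\gamma)\cup T_{i+1}(\gamma)\subseteq C_i\cup\big(\gamma\setminus B_r(U_i)\big).$$
Both parts on the right are $r$-independent, and they are at distance greater than $r$ from each other because $C_i\subseteq U_i$.

For condition (2), let $w\in V$ and $1\le i\le m$. By Lemma 1, there is a node $x$ within distance $2r+s$ of $w$ that is in $U_{i-1}$ or outside $B_{2r}(U_i)$. In the first case, $x$ is within distance $r$ of $C_{i-1}$. In the second case, $x$ is within distance $r$ of a node of $\gamma$, and that node is outside $B_r(U_i)$. In both cases $w$ is within distance $3r+s$ of $T_i(\gamma)$.

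The computation consists of Lemma 1 and $m-1=O(\lceil r/s\rceil)$ MIS computations on subgraphs of $G^r$, each of which takes $O(r\cdot\mathtt{MIS})$ rounds. ∎

The first half of this schedule does not use $\beta$. A handover can thus begin before its target has been chosen.

**Proof of Corollary 1.** Let $b\ge3a-2=3r+1$. Extend the two ruling sets $\alpha,\beta$ to $r$-MISs $\alpha',\beta'$, using one MIS computation on a subgraph of $G^r$ for each. The steps from $\alpha$ to $\alpha'$ and from $\beta'$ to $\beta$ satisfy condition (3). Between them we use Theorem 2 with $s=1$, for a total length of $4(2r+1)+2=8a-2$.

For $r\le b\le3r$, every $r$-MIS is an $(a,b)$-ruling set, and the claim follows from part (1) of Theorem 1, proved in Section 6. ∎

## 4 A timetable in $O(r\log^* n)$ rounds

**Theorem 3 (formal).** *Let $r,s\ge1$ be integers. Every graph of diameter greater than $3r$ has a timetable for $r$-MISs of radius $4r+s$ and length $2\lceil(3r+1)/s\rceil+1$. It can be found in $O(r\log^*n)$ rounds.*

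The expensive part of Section 3 was the construction of the sets $C_i$. We now let $\beta$ play their role. We do not know where the nodes of $\beta$ are, so we make room for them everywhere within distance $r$ of the region. This is what adds $r$ to the radius.

*Proof.* Apply Lemma 1 with $k=3r$. Let $S_0=\alpha$, $S_{m+1}=\beta$, and
$$S_i=(\alpha\cap\beta)\cup\big(\alpha\setminus B_{2r}(U_i)\big)\cup\big(\beta\cap B_r(U_{i-1})\big)\qquad(1\le i\le m).$$
The length is $m+1$, as claimed. In $2r$ further rounds every node learns which of the sets $B_r(U_i)$ and $B_{2r}(U_i)$ contain it, and after that it needs only its own two input bits. Since the sets $U_i$ grow, nodes of $\alpha\setminus\beta$ only leave and nodes of $\beta\setminus\alpha$ only join. All other nodes never switch.

For condition (3), let $0\le i\le m$. Then
$$S_i\cup S_{i+1}\subseteq(\alpha\cap\beta)\cup\big(\alpha\setminus B_{2r}(U_i)\big)\cup\big(\beta\cap B_r(U_i)\big).$$
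Take two nodes of the set on the right. If both are in $\alpha$ or both are in $\beta$, their distance is greater than $r$. Otherwise one is outside $B_{2r}(U_i)$ and the other is in $B_r(U_i)$, and again their distance is greater than $r$.

For condition (2), let $w\in V$ and $1\le i\le m$. By Lemma 1, there is a node $x$ within distance $3r+s$ of $w$ that is in $U_{i-1}$ or outside $B_{3r}(U_i)$. In the first case, a node of $\beta$ within distance $r$ of $x$ lies in $B_r(U_{i-1})$. In the second case, a node of $\alpha$ within distance $r$ of $x$ lies outside $B_{2r}(U_i)$. In both cases $w$ is within distance $4r+s$ of $S_i$. ∎

## 5 Two dominating sets that are far apart

**Theorem 5 (restated).** *Let $k\ge1$. In every graph of diameter greater than $k$, two $(2k+1)$-dominating sets at distance greater than $k$ from each other can be found deterministically in $O(k\log^*n)$ rounds.*

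For a labeling $c:V\to\{0,1,2,\dots\}$, write
$$\hat c(v)=\max\{c(u):u\in B_k(v)\}.$$
We call $c$ *uneven* if there is no node $v$ such that $\hat c$ is constant on $B_{4k+2}(v)$.

To see why this is the right notion, suppose that an uneven labeling uses only the labels 0 and 1. Then every node is close to a node labeled 1, and also close to a whole ball of radius $k$ labeled 0. Apart from the constant in the domination radius, this is the theorem. Our plan is to start from the identifiers, shrink the labels while keeping the labeling uneven, and then correct the constant.

### 5.1 Reducing the labels

**Lemma 2.** *If every node has eccentricity greater than $k$, then the labeling by identifiers is uneven.*

*Proof.* Given $v$, let $z\in B_k(v)$ be the node with identifier $\hat c(v)$. Some node $u$ is at distance exactly $k+1$ from $z$. Then $u\in B_{2k+1}(v)$, and $\hat c(u)\ne\hat c(v)$ because $z\notin B_k(u)$ and the identifiers are distinct. ∎

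The next lemma is the core of the algorithm. Neither of the radii $k$ and $4k+2$ changes when it is applied, so it can be repeated at no loss.

**Lemma 3.** *Given an uneven labeling $c$ with values in $\{0,\dots,M\}$, one can compute in $2k+1$ rounds an uneven labeling $e$ with values in $\{0,\dots,\lfloor\log_2M\rfloor+1\}$.*

*Proof.* A *$j$-block* is a set of integers of the form $\{t2^j,\dots,(t+1)2^j-1\}$. For $0\le x<y$, let $\delta(x,y)\ge1$ be the least $j$ such that $x$ and $y$ lie in the same $j$-block. We use two facts:

- If $x'\le x<y$, then $\delta(x',y)\ge\delta(x,y)$.
- If $\delta(x,y)=j$, then $x$ is in the lower half of the common $j$-block and $y$ is in its upper half.

Every node $z$ computes $\mu(z)=\min\{\hat c(u):u\in B_{k+1}(z)\}$ and sets
$$e(z)=\begin{cases}\delta(\mu(z),c(z))&\text{if }\mu(z)<c(z),\\0&\text{otherwise.}\end{cases}$$
This takes $2k+1$ rounds, and the values are in the stated range. Suppose for contradiction that $\hat e$ has a constant value $j$ on some ball $B=B_{4k+2}(v)$.

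We first show that $j\ge1$ and that all values of $\hat c$ on $B$ lie in one $j$-block. Let $u,u'\in B$ be adjacent with $\hat c(u')<\hat c(u)$, and choose $z\in B_k(u)$ with $c(z)=\hat c(u)$. Since $u'\in B_{k+1}(z)$, we have $\mu(z)\le\hat c(u')<c(z)$. Therefore
$$j=\hat e(u)\ge e(z)=\delta(\mu(z),c(z))\ge\delta(\hat c(u'),\hat c(u))\ge1.$$
The ball $B$ induces a connected subgraph and $c$ is uneven, so at least one such edge exists, and $j\ge1$. The same inequality shows that the values of $\hat c$ at the two ends of any edge inside $B$ are in the same $j$-block. By connectivity, all values of $\hat c$ on $B$ lie in a single $j$-block $I$. Let $I^-$ and $I^+$ be its lower and upper halves.

Now take any $u\in B_{2k+1}(v)$. Choose $z\in B_k(u)$ with $e(z)=j$, and choose $u^*\in B_{k+1}(z)$ with $\hat c(u^*)=\mu(z)$. Then $u^*\in B_{2k+1}(u)\subseteq B$, so $\mu(z)\in I$. Since $e(z)=j\ge1$, it follows that $\mu(z)\in I^-$ and $c(z)\in I^+$. Moreover, $\hat c(u)\ge c(z)$ and $\hat c(u)\in I$. We conclude that
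$$\hat c(u)\in I^+\qquad\text{and}\qquad\hat c(u^*)\in I^-.$$
Taking $u=v$ gives a node $v^*\in B_{2k+1}(v)$ with $\hat c(v^*)\in I^-$. Taking $u=v^*$ gives $\hat c(v^*)\in I^+$, a contradiction. ∎

### 5.2 From three labels to two sets

Lemma 3 makes progress as long as $M\ge3$, so it leaves us with the labels $0,1,2$. We keep all nodes labeled 2, and use nodes labeled 1 only where there is no label 2 nearby.

**Lemma 4.** *Let $\rho=5k+2$. Given an uneven labeling $c$ with values in $\{0,1,2\}$, one can compute in $O(k)$ rounds a set $X$ such that both $X$ and $Y=V\setminus B_k(X)$ are $3\rho$-dominating.*

*Proof.* Let $A_t=\{v:c(v)\ge t\}$, and define
$$X=A_2\cup\big(A_1\setminus B_{2\rho}(A_2)\big).$$
Fix a node $v$, and let $B=B_{4k+2}(v)$. The function $\hat c$ is not constant on $B$, and $B_k(u)\subseteq B_\rho(v)$ for every $u\in B$.

Some $u\in B$ has $\hat c(u)\ge1$, so $A_1$ has a node within distance $\rho$ of $v$. That node is in $X$ or within distance $2\rho$ of $A_2\subseteq X$. Hence $X$ is $3\rho$-dominating.

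It remains to find a node of $Y$ in $B$. Suppose first that $v\in B_\rho(A_2)$. Choose $u\in B$ with $\hat c(u)\le1$. The ball $B_k(u)$ avoids $A_2$ and is contained in $B_{2\rho}(A_2)$, so it avoids $X$, and $u\in Y$. Suppose now that $v\notin B_\rho(A_2)$. Then $\hat c\le1$ on $B$, so some $u\in B$ has $\hat c(u)=0$. The ball $B_k(u)$ avoids $A_1\supseteq X$, and again $u\in Y$. ∎

### 5.3 Completing the proof

**Proof of Theorem 5.** We first find a $3\rho$-dominating set $Z$ with the following property:

$$\text{for every }z\in Z\text{ there is a node }y\text{ with }\mathrm{dist}(y,z)=\mathrm{dist}(y,Z)=k+1.\tag{$\ast$}$$

If some node has eccentricity at most $k$, then the diameter is at most $2k$, and after $2k+1$ rounds every node knows that it has seen the whole graph. Hence all nodes can tell within $2k+1$ rounds whether this case occurs. If it does, they take $Z=\{z\}$, where $z$ has the smallest identifier among the nodes of eccentricity greater than $k$. Such a node exists by the assumption on the diameter.

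Otherwise, the identifiers are uneven by Lemma 2. We apply Lemma 3 $O(\log^*n)$ times until $M\le2$, and then apply Lemma 4 to obtain $X$ and $Y$. Let
$$Z=\{v:\mathrm{dist}(v,Y)=k+1\}.$$
Property $(\ast)$ holds with $y$ a node of $Y$ nearest to $z$. To see that $Z$ is $3\rho$-dominating, consider any node $v$. If $\mathrm{dist}(v,Y)\ge k+1$, then a shortest path from $v$ to $Y$ meets $Z$. If $\mathrm{dist}(v,Y)\le k$, then a shortest path from $v$ to $X$ meets $Z$, because it ends at distance at least $k+1$ from $Y$. Both paths have length at most $3\rho$.

Every node now computes $g(v)=\mathrm{dist}(v,Z)$ in $O(k)$ rounds. The output is
$$P=\{v:g(v)\equiv0\pmod{2k+2}\},\qquad Q=\{v:g(v)\equiv k+1\pmod{2k+2}\}.$$
Since $g$ changes by at most 1 along an edge, $\mathrm{dist}(P,Q)\ge k+1$. A shortest path from $v$ to $Z$ meets $P$ within $2k+1$ steps. If $g(v)\ge k+1$, it also meets $Q$ within $2k+1$ steps. If $g(v)\le k$, then $v$ is within distance $k$ of some $z\in Z$, and by $(\ast)$ this node is within distance $k+1$ of $Q$. Thus $P$ and $Q$ are both $(2k+1)$-dominating. The total number of rounds is $O(k\log^*n)$. ∎

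## 6 Impossibility results

We first show that the radius and the diameter in Theorems 2 and 3 cannot be lowered, even for schedules that depend on $\alpha$ and $\beta$. We then bound the length of timetables from below.

**The radius and the diameter.** If each node switches at most once, then nodes outside $\alpha\cup\beta$ are never active. Part (2) below therefore covers all such schedules.

**Theorem 1 (formal).** *Let $r\ge1$.*

1. *There are trees of arbitrarily large diameter with two $r$-MISs that are joined by no schedule of radius $3r$. There is also a tree of diameter $2r$ with two $r$-MISs that are joined by no schedule of any radius.*
2. *There are graphs of arbitrarily large diameter with two $r$-MISs $\alpha,\beta$ that are joined by no schedule of radius $4r$ whose sets lie in $\alpha\cup\beta$. There is also a graph of diameter $3r$ in which this holds for every radius.*

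*Proof.* For (1), take a path with marked nodes $c_1,\dots,c_t$, where $c_1$ and $c_t$ are its ends and consecutive marked nodes are at distance $2r+1$. Attach a pendant path of length $r$ to each marked node. The marked nodes form an $r$-MIS $\alpha$. Let $\beta$ be any other $r$-MIS.

In a schedule from $\alpha$ to $\beta$, let $S_i$ be the first set different from $\alpha$. By condition (3) and the maximality of $\alpha$, the set $S_i$ is a proper subset of $\alpha$. In particular $i<\ell$, since $\beta$ is maximal. If $c_j\notin S_i$, then the far end of the pendant path at $c_j$ has no node of $S_i$ within distance $3r$. For the second statement, take a path with $2r+1$ nodes and let $\alpha$ consist of its middle node. The same argument gives $S_i=\emptyset$.

For (2), take two disjoint paths of length $r$, one from $a$ to $b'$ and one from $b$ to $a'$, and add the edges $ab$ and $a'b'$. Add a path $x_0,\dots,x_{r-1}$ with $x_{r-1}$ adjacent to both $a$ and $b$. Add a path $y_1,\dots,y_t$, where $t\ge r$, with $y_1$ adjacent to both $a'$ and $b'$. The distance from $x_0$ is $r$ for $a$ and $b$, it is $2r$ for $a'$ and $b'$, and it is $2r+j$ for $y_j$. The following hold:

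- $\mathrm{dist}(a,a')=\mathrm{dist}(b,b')=r+1$.
- Each of $a,a'$ is within distance $r$ of each of $b,b'$.
- Every node of $B_{3r}(x_0)$ is within distance $r$ of $\{a,a'\}$, and also of $\{b,b'\}$.

If $t=r$, the graph has diameter $3r$, and we take the $r$-MISs $\alpha=\{a,a'\}$ and $\beta=\{b,b'\}$. If $t\ge2r+1$, we extend $\{a,a',y_{2r+1}\}$ and $\{b,b',y_{2r+1}\}$ to $r$-MISs $\alpha$ and $\beta$. Each of these triples is within distance $r$ of every node of $B_{4r}(x_0)$, so the extensions add no node in this ball. Hence the only nodes of $\alpha\cup\beta$ in $B_{4r}(x_0)$ are $a,a',b,b'$.

In a schedule inside $\alpha\cup\beta$, let $S_i$ be the first set that contains neither $a$ nor $a'$. Since $S_{i-1}$ contains one of them, condition (3) excludes both $b$ and $b'$ from $S_i$. Hence $0<i<\ell$, and $S_i$ has no node within distance $4r$ of $x_0$. If $t=r$, then $S_i$ is empty. ∎

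**The length of a timetable.** Here we use the fact that a single timetable has to serve many different inputs.

**Theorem 4 (restated).** *For all integers $r,s\ge1$ there are graphs of arbitrarily large diameter in which every timetable for $r$-MISs of radius $4r+s$ has length at least $\max\{3,\lfloor r/(2s)\rfloor\}$.*

*Proof.* Let $q=\lfloor r/(2s)\rfloor$ and $d=4r+s$. Let $T$ be the tree made of a center $o$ and $q+1$ paths starting at $o$, which we call legs. For $1\le j\le q$, leg $j$ has length $2r+js$. The last leg has any length of at least $2r+1$, so the diameter can be arbitrarily large. The *depth* of a node is its distance from $o$. For $1\le j\le q$, let $z_j$, $p_j$ and $w_j$ be the nodes of leg $j$ at depths $js$, $r+js$ and $2r+js$. Put $z_0=o$.

The graph $G$ has two adjacent copies $x^1,x^2$ of every node $x$ of $T$, and all four edges between the copies of any two adjacent nodes. Copies of distinct nodes are at the same distance in $G$ as the nodes are in $T$. If $A$ is an $r$-MIS of $T$, then its copies $A^1$ and $A^2$ are disjoint $r$-MISs of $G$. In any schedule between two $r$-MISs we have $S_1\subseteq\alpha$ and $S_{\ell-1}\subseteq\beta$, so disjoint inputs require $\ell\ge3$. It remains to prove $\ell\ge q$.

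*The inputs.* We claim that for $0\le i<j\le q$, the tree $T$ has an $r$-MIS $A_{ij}$ whose only nodes within distance $d$ of $w_j$ are $z_i$ and $p_j$. Start with $z_i$, $p_j$, and the node at depth $2r+1-is$ on every leg other than leg $j$. We call the latter nodes *outer*. Note that $(i+j)s\le r$.

This set is $r$-independent. All its nodes except $z_i$ lie on different legs and have depth greater than $r$. If $i\ge1$, the one that shares a leg with $z_i$ is at distance $2r+1-2is>r$ from it.

On leg $j$, the node $p_j$ is within distance $r$ of all depths from $js$ on, and $z_i$ is within distance $r$ of all depths up to $r-is\ge js$. On any other leg, $z_i$ and the outer node together are within distance $r$ of all depths up to $3r+1-is$. On such a leg, the ball $B_d(w_j)$ reaches only depth $2r-(j-1)s\le2r-is$. Thus $B_d(w_j)$ contains no outer node, and all of its nodes are within distance $r$ of our set. Any extension of the set to an $r$-MIS can therefore serve as $A_{ij}$.

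*The constraints.* Fix a timetable for $G$ of radius $d$ and length $\ell$. For a node $x$ of $T$, let $\mathrm{dep}(x)$ be the step in which $x^1$ leaves when it is in $\alpha\setminus\beta$. Let $\mathrm{arr}(x)$ be the step in which $x^2$ joins when it is in $\beta\setminus\alpha$. Step $t$ is the one that produces $S_t$, so these numbers are in $\{1,\dots,\ell\}$.

If $\mathrm{dist}_T(x,y)\le r$, possibly with $x=y$, then condition (3) for an input with $x^1\in\alpha$ and $y^2\in\beta$ gives
$$\mathrm{dep}(x)<\mathrm{arr}(y).\tag{A}$$
Moreover, for $1\le j\le q$ and $0\le i,i'<j$,
$$\min\{\mathrm{arr}(p_j),\mathrm{arr}(z_{i'})\}\le\max\{\mathrm{dep}(p_j),\mathrm{dep}(z_i)\}.\tag{B}$$
Indeed, suppose that (B) fails, and let $t$ be its right-hand side, so that $0<t<\ell$. On the input $\alpha=A_{ij}^1$, $\beta=A_{i'j}^2$, the set $S_t$ then has no node within distance $d$ of $w_j^1$.

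*The count.* By (A), we have $\mathrm{dep}(o)<\mathrm{arr}(o)$ and $\mathrm{dep}(p_j)<\mathrm{arr}(p_j)$. Hence (B) with $i=i'=0$ leaves two possibilities for each $j$. We call $j$ *early* if $\mathrm{arr}(p_j)\le\mathrm{dep}(o)$, and *late* if $\mathrm{arr}(o)\le\mathrm{dep}(p_j)$. In what follows $1\le i<j$, and we use that $\mathrm{dist}_T(z_i,p_i)=r$.

Suppose that $j$ is late. Apply (B) with $z_i$ on the left and $z_0$ on the right. The right-hand side equals $\mathrm{dep}(p_j)$, which is less than $\mathrm{arr}(p_j)$. Together with (A), this gives
$$\mathrm{dep}(p_i)<\mathrm{arr}(z_i)\le\mathrm{dep}(p_j).$$
Suppose that $j$ is early. Apply (B) with $z_0$ on the left and $z_i$ on the right. The left-hand side equals $\mathrm{arr}(p_j)$, which is greater than $\mathrm{dep}(p_j)$. Together with (A), this gives
$$\mathrm{arr}(p_j)\le\mathrm{dep}(z_i)<\mathrm{arr}(p_i).$$

So the early indices have distinct values of $\mathrm{arr}(p_j)$ in $\{1,\dots,\mathrm{dep}(o)\}$, and the late indices have distinct values of $\mathrm{dep}(p_j)$ in $\{\mathrm{dep}(o)+1,\dots,\ell\}$. Therefore $q\le\ell$. ∎

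## 7 Discussion and Open Questions

Knowing the two sets in advance does not improve the worst-case radius of a schedule. In graphs of large enough diameter this radius is $3r+1$ in general and $4r+1$ when each node switches at most once, and universal schedules attain both values.

For timetables we have also determined the length up to a constant factor. For general universal schedules we have only an upper bound: is there one of radius $3r+1$ whose length does not depend on $r$?

We do not claim that the lengths 12, 9 and 5 obtained for $r=1$ are optimal. Likewise, the least radius that a timetable of length 3 can guarantee for MISs in graphs of diameter at least 4 lies between 5 and 8, and we do not know its value. A related question is how far the domination radius $2k+1$ in Theorem 5 can be lowered.

Finally, the negative part of Corollary 1 relies on the rule that nodes within distance $a-1$ do not switch together. If only neighbors are forbidden to do so, the positive part still holds, but for $a\ge3$ the threshold may be smaller than $3a-2$. What is it?
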